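# The number of search parameters in LMI relaxations of quadratic distance problems

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The conservatism of a Linear Matrix Inequality (LMI) test is often reduced by searching over scalar parameters that enter it nonlinearly. This paper determines, up to an absolute constant, how many such parameters are needed to bound the distance from the origin to the zero set of an even polynomial of degree $2m$ in $n$ variables. The tests considered are affine in the polynomial and semialgebraic in the parameters, and their size is arbitrary. Outside Hilbert's cases, every relaxation with fewer than $\gamma N$ parameters has unbounded conservatism, where $N=\binom{n+2m-1}{2m}$ and $\gamma>0$ is absolute. With $N-1$ parameters, an exact relaxation exists. A matching trade-off is proved for relaxations that also sweep over slices of the sphere.**

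## I. Introduction

The distance from a point to a polynomial surface measures several quantities of interest in control, such as parametric stability margins and the size of ellipsoidal estimates of a domain of attraction [1], [2]. Computing it is a nonconvex problem, so one usually settles for a lower bound obtained from Sum of Squares (SOS) conditions and LMIs [3].

Garulli, Masi and Vicino [1] compared three such bounds. The H-relaxation of [2] solves one LMI for each value of the radius. It is exact in the cases where nonnegative forms are SOS, which Hilbert classified [4], and can be conservative otherwise. The P- and GP-relaxations improve on it in the examples of [1], by multiplying the constraint polynomial by an unknown polynomial.

This improvement has a cost in design problems. When the constraint depends on design variables, the product is bilinear, and the coefficients of the multiplier must be searched for outside the LMI. The number of such nonconvex variables governs the effort of global methods for bilinear matrix inequalities [5]. It is therefore natural to ask whether a better LMI, with only a few search parameters, could remove the conservatism.

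The closest earlier result is due to Scheiderer [6]: outside Hilbert's cases, the cone of nonnegative forms is not the projection of the feasible set of any LMI. Other proofs and related examples appear in [7], [8]. Reznick [9] had shown that no finite set of multipliers turns every nonnegative form into an SOS. These results exclude exact tests with no continuous parameter, but leave open the possibility that one parameter suffices. An analogous counting question, for integer variables in linear formulations, is studied in [10]. Certificates that use a growing number of regions in the space of the variables are developed in [11].

This paper answers the question for tests that are affine in the polynomial and semialgebraic in the parameters. Let $N=\binom{n+2m-1}{2m}$, and exclude Hilbert's cases. The main result (Theorem 6.1) is that the least number of search parameters lies between $\gamma N$ and $N-1$, for an absolute constant $\gamma>0$. This holds whether one asks for an exact bound or only for a bound within some finite factor of the optimum. Hence Scheiderer's lower bound of one parameter is raised to the optimal order, uniformly in $n$ and $m$, and no increase in the size of the LMI can compensate for missing parameters.

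Three consequences of the method are also given:

- Sweeping over a $j$-parameter family of slices of the sphere, each certified by its own test, changes the count by replacing $n$ with $n-j$.
- A semialgebraic set of multipliers that works for all positive definite forms has dimension at least $\gamma N$.
- A union of LMI sets of fixed size $s\ge 2N+1$ needs $\delta^{-\Theta(N)}$ members to reach accuracy $\delta$, as $\delta\to0$.

The proof uses two ideas from earlier work: rescaling a non-SOS form around a generic point [6], [7], [9], and taking the square root of the LMI matrix, a device credited to Hanselka in [6]. The new steps are a version of this obstruction that survives the presence of parameters, and a construction of nonnegative polynomials carrying $\gamma N$ independently movable copies of it.

Section II states the problem and Section III defines the relaxations. Section IV establishes the obstruction, and Section V builds the hard instances. The main results are proved in Section VI, and Section VII concludes.

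## II. Quadratic distance problems

Let $\mathcal W$ be the space of polynomials $w=\sum_{i=0}^m w_{2i}$ in $x\in\mathbb R^n$, where $n\ge2$ and $w_{2i}$ is a form of degree $2i$. Following [1], [2], the *Canonical Quadratic Distance Problem* (CQDP) is

$$c_{min}(w)=\min\{\|x\|^2:\ w(x)=0\}. \tag{1}$$

A polynomial $w\in\mathcal W$ is called a CQDP if it satisfies the following conditions.

*Assumption 2.1:* $w(0)>0$, and $w$ has a real zero.

*Assumption 2.2:* $w$ changes sign in every neighborhood of a minimizer of (1).

Write $\mathcal B_c=\{x:\|x\|^2=c\}$ and

$$w(x;c)=\sum_{i=0}^m \left(\|x\|^2/c\right)^{m-i}w_{2i}(x).$$

This form of degree $2m$ is linear in $w$ and agrees with $w$ on $\mathcal B_c$. The space of such forms has dimension

$$N(n,m)=\binom{n+2m-1}{2m}.$$

We call $(n,m)$ a *Hilbert pair* if $n\le2$, or $m=1$, or $(n,m)=(3,2)$. These are exactly the pairs for which every nonnegative form of degree $2m$ in $n$ variables is SOS [4].

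## III. Parametric LMI relaxations

### A. Search parameters

An *LMI set of size $s$*, also known as a spectrahedral shadow, is a set

$$S=\Big\{w\in\mathcal W:\ \exists\,\alpha,\ \ A_0+A(w)+\sum_i\alpha_iA_i\succeq0\Big\}, \tag{2}$$

where the matrices are symmetric of size $s$ and $A(\cdot)$ is linear. Linear equations and SOS constraints can be written in this way.

*Definition 3.1:* A *$k$-parameter test* is a union $\bigcup_{\theta\in\Theta}S_\theta$ of LMI sets of a common size. Here $\Theta$ is a semialgebraic set of dimension at most $k$, and the data $A_0,A(\cdot),A_i$ are semialgebraic functions of $\theta$.

Polynomial, rational and piecewise algebraic dependence on $\theta$ are all allowed. Some regularity is necessary, since otherwise any number of parameters could be encoded in one.

*Definition 3.2:* A *relaxation with $k$ search parameters* assigns to each $c>0$ a $k$-parameter test $\mathcal A_c$ whose members are nonnegative on $\mathcal B_c$. Its value is

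$$\hat c(w)=\sup\{\bar c\ge0:\ w\in\mathcal A_c\ \ \forall c\in(0,\bar c]\}. \tag{3}$$

The search over $c$ is not counted, and the dependence on $c$ is unrestricted. Assumption 2.2 gives $\hat c\le c_{min}$. The relaxation is *exact* if equality holds for every CQDP. It has *bounded conservatism* if there is a finite $K$ with $c_{min}\le K\hat c$ for every CQDP.

All three relaxations of [1] are of this type.

- The H-relaxation requires $w(x;c)$ to be SOS. It has $k=0$.
- The GP-relaxation requires $p(x)(\|x\|^2-c)+t(x)w(x)-1$ to be SOS. Its search parameters are the coefficients of $t$.
- The P-relaxation requires $\|x\|^2-c+p(x)w(x)$ to be SOS. Its search parameters are the coefficients of $p$.

In the last two cases one fixes the sign of $w$ by adding $w(\sqrt c,0,\dots,0)\ge0$ and $w(0)\ge0$, respectively. This does not change the bounds.

For a given $w$, these multipliers are ordinary LMI variables. What $k$ counts is the number of variables that must be frozen to obtain an LMI *jointly* in $w$ and the remaining unknowns, as is needed when $w$ depends affinely on a design.

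### B. Sweep parameters

Parameters can also be used to divide the sphere, in the same way as $c$ divides $\mathbb R^n$.

*Definition 3.3:* A *relaxation with $j$ sweep and $k$ search parameters* assigns to each $c>0$:

- a semialgebraic family of slices $X_{c,\sigma}\subseteq\mathcal B_c$ that covers $\mathcal B_c$, with $\sigma$ in a semialgebraic set of dimension at most $j$;
- for each $\sigma$, a $k$-parameter test $\mathcal A_{c,\sigma}$ whose members are nonnegative on $X_{c,\sigma}$.

Its value is (3) with $\mathcal A_c=\bigcap_\sigma\mathcal A_{c,\sigma}$.

## IV. An obstruction for families of LMI sets

### A. Uniform regularity

A collection of sets or maps is called *tame* if its members come from finitely many semialgebraic families. We use the following standard facts [12, Ch. 2–4, 6, 7].

- Sets defined by first-order formulas over the real field are semialgebraic.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
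- For each finite $\kappa$, a semialgebraic map is $C^\kappa$ outside a nowhere dense set.
- The members of a tame collection have a bounded number of connected components.

We also use the elementary properties of semialgebraic dimension. Part (ii) of the next lemma is a simple estimate of the kind developed in [13].

*Lemma 4.1:* Let $B$ be a closed Euclidean unit ball.

(i) For a tame collection of finite partitions of $B$, there is $r>0$ such that every partition has a class containing a ball of radius $r$.

(ii) For a tame collection of maps $\varphi$ on $B$ and an integer $\kappa$, there are $r,C>0$ such that every $\varphi$ is $C^\kappa$ on a ball of radius $r$. If $\|\varphi\|\le1$ on $B$, the ball can be chosen so that all derivatives of order at most $\kappa$ are bounded by $C$ on it.

*Proof:* (i) The classes are determined by the signs of polynomials of bounded number and degree. Multiply those that are not identically zero, and scale the product so that its maximum modulus on $\frac12B$ is 1. By equivalence of norms, its gradient is uniformly bounded on $B$. Hence it has no zero on a ball of fixed radius around a maximizer, and all the signs are constant there.

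(ii) The sets of points near which $\varphi$ is not $C^\kappa$ are tame and have empty interior. So (i) gives the first claim.

For the second, let $\psi$ range over a tame collection of scalar $C^1$ functions with $|\psi|\le C_0$, on balls of a fixed radius. Partition the ball according to whether $\partial_i\psi>T$, $\partial_i\psi<-T$, or $|\partial_i\psi|\le T$. Treating $T$ as a parameter of the family, (i) gives a ball inside one class whose radius $r_1$ does not depend on $T$. For $T=2C_0/r_1$, integration along a diameter excludes the first two classes. Repeat this step for each component, coordinate and order of differentiation. ◇

### B. Wells

Let $f_{ns}$ be one of the two forms used in the examples of [1], due to Motzkin [14] and to Choi and Lam [15]:

$$x_1^4x_2^2+x_1^2x_2^4-3x_1^2x_2^2x_3^2+x_3^6,$$
$$x_1^2x_2^2+x_1^2x_3^2+x_2^2x_3^2+x_4^4-4x_1x_2x_3x_4 .$$

It has degree $e$ and $p+1$ variables, with $(p,e)=(2,6)$ or $(3,4)$. It is nonnegative, is not SOS, and vanishes at $(1,\dots,1)$. Set

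$$Q(y,t)=f_{ns}(y_1+t,\dots,y_p+t,t),$$

so that $Q(0,t)=0$. Let $U$ be the closed unit ball of $\mathbb R^p$.

The SOS polynomials of degree at most $e$ form a closed cone (see [9]), which does not contain $Q(\cdot,1)$. Separate the two by a linear functional, and add a small multiple of integration over $U$. This gives a functional $\Lambda$ on polynomials of degree at most $e$ such that

$$\Lambda(Q(\cdot,1))=-2\beta<0,\qquad \Lambda(g^2)>0\ \text{ if } g\ne0,\ \deg g\le e/2 .$$

Evaluations at points of $U$ span the dual space. Hence $\Lambda(g)=\sum_l\lambda_lg(y_l)$ for finitely many $y_l\in U$. Fix

$$\eta=\frac{\beta}{2^{e+1}\sum_l|\lambda_l|}.$$

For $a\in U$ and $\varepsilon>0$, we say that a function $\phi$ on $U$ has an *$(a,\varepsilon)$-well* if

$$|\phi(z)-Q(z-a,\varepsilon)|\le2\eta\,(\|z-a\|+\varepsilon)^e\qquad\forall z\in U. \tag{4}$$

The next lemma says that, inside a single LMI set, a well cannot be moved freely.

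*Lemma 4.2:* Let $\ell_z$, $z\in U$, be linear functionals on $\mathcal W$ that depend semialgebraically on $z$. For every $s$ there is a constant $C_s$ with the following property. If $S$ is an LMI set of size $s$ on which all the $\ell_z$ are nonnegative, and $\varepsilon>0$, then

$$Y(S,\varepsilon)=\{a\in U:\ z\mapsto\ell_z(w)\text{ has an }(a,\varepsilon)\text{-well for some }w\in S\}$$

contains no ball of radius $C_s\varepsilon$.

*Proof:* All constants below depend only on $s$, $Q$ and the family $\ell_z$. We may assume that (2) has at most $s(s+1)/2$ variables $\alpha_i$, so the sets $S$ form a tame collection.

Suppose that $a^*+\rho U\subseteq Y(S,\varepsilon)$. For $u\in U$, select $w(u)\in S$ with an $(a^*+\rho u,\varepsilon)$-well, together with a feasible $\alpha$. Let $L(u)\succeq0$ be the resulting matrix in (2). The selection can be made semialgebraic in $u$, $a^*$, $\rho$, $\varepsilon$ and the data of $S$, so the maps $R=L^{1/2}$ are tame. By Lemma 4.1, after passing to a ball smaller by a fixed factor, we may assume that $R$ is continuous on $U$. It remains to bound $\delta=\varepsilon/\rho$ from below.

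Let $E$ be the span of the entries of $R$ and the constant 1. Its dimension $h$ is at most $s^2+1$. Choose $u_1,\dots,u_h\in U$ maximizing the modulus of the determinant of a basis of $E$ evaluated at $h$ points. By Cramer's rule, the Lagrange basis $\varphi_1,\dots,\varphi_h$ of $E$ for these points satisfies $|\varphi_i|\le1$.

These bases are tame. By Lemma 4.1, their derivatives up to order $e/2+1$ are uniformly bounded on a ball $u_0+rU\subseteq U$ of fixed radius. We may assume $\delta\le r/2$.

For $\varphi\in E$, put $\|\varphi\|^2=\sum_{i=1}^h\varphi(u_i)^2$. Taylor's formula gives

$$\varphi(u_0-\delta y)=g(y)+O(\delta^{e/2+1}\|\varphi\|),\qquad y\in U,$$

with $\deg g\le e/2$. The quadratic form $g\mapsto\Lambda(g^2)$ is positive definite. So, for a fixed norm on $g$ and some $c_0>0$,

$$\sum_l\lambda_l\varphi(u_0-\delta y_l)^2\ge c_0\|g\|^2-C\|g\|\delta^{e/2+1}\|\varphi\|-C\delta^{e+2}\|\varphi\|^2\ge-C'\delta^{e+2}\|\varphi\|^2 .$$

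Apply this to each component of $R(u)v$, for an arbitrary vector $v$, and add the results. We obtain

$$\sum_l\lambda_lL(u_0-\delta y_l)+C'\delta^{e+2}\sum_{i=1}^hL(u_i)\succeq0. \tag{5}$$

The weights in (5) have positive sum, since $\Lambda(1)>0$. The LMI is affine, so a positive multiple of

$$\bar w=\sum_l\lambda_lw(u_0-\delta y_l)+C'\delta^{e+2}\sum_{i=1}^hw(u_i)$$

belongs to $S$.

Now take $z=a^*+\rho u_0$. By (4),

$$|\ell_z(w(u_0-\delta y_l))-\varepsilon^eQ(y_l,1)|\le2^{e+1}\eta\,\varepsilon^e,\qquad \ell_z(w(u_i))=O(\rho^e).$$

By the choice of $\eta$,

$$0\le\ell_z(\bar w)\le-\beta\varepsilon^e+O(\delta^{e+2}\rho^e)=\varepsilon^e\big(-\beta+O(\delta^2)\big).$$

Hence $\delta$ is bounded below. ◇

### C. Level sets of the parameters

The next lemma shows that fewer than $M$ parameters cannot constrain all of $M$ independent positions.

*Lemma 4.3:* Consider a tame collection of maps $\theta:U^M\to\Theta$, where $\dim\Theta\le k<M$. There is $r>0$ such that each map has a level set whose projection on one of the $M$ factors contains a ball of radius $r$.

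*Proof:* By Lemma 4.1, $\theta$ is $C^2$ on a ball of fixed radius. Its Jacobian there has rank at most $k$.

At each point, choose a set $J$ of columns that is a basis of the column space and spans a parallelepiped of maximal volume. Break ties by a fixed order. By Cramer's rule, every column is a combination of the columns in $J$ with coefficients in $[-1,1]$. By Lemma 4.1(i), $J$ is constant on a ball of fixed radius $r_1$. Let $a^0$ be its center.

Since $|J|<M$, some factor $i$ has no coordinate in $J$. For a unit vector $\xi\in\mathbb R^p$, let $V$ be the unique vector field in the kernel of the Jacobian that equals $\xi$ on factor $i$ and vanishes on the other coordinates outside $J$. It is $C^1$, and $\|V\|\le C=\sqrt{1+pM}$.

The integral curve of $V$ from $a^0$ therefore exists for $0\le t\le r_1/(2C)$. Along it $\theta$ is constant, and the $i$th component equals $a_i^0+t\xi$. Since $\xi$ is arbitrary, the claim follows. ◇

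## V. Nonnegative polynomials with many wells

*Definition 5.1:* Fix one of the two forms $Q$. An *$M$-system of degree $D$ in $\mathbb R^\nu$* consists of affine maps $x_1,\dots,x_M:\mathbb R^p\to\mathbb R^\nu$ and polynomials $f_{a,\varepsilon}$ on $\mathbb R^\nu$, defined for all $a\in U^M$ and all small $\varepsilon>0$. Each $f_{a,\varepsilon}$ is nonnegative, has degree at most $D$ and coefficients $O(\varepsilon^{-35})$, and satisfies

$$|f_{a,\varepsilon}(x_i(z))-Q(z-a_i,\varepsilon)|\le\eta\|z-a_i\|(\|z-a_i\|+\varepsilon)^{e-1}+O(\varepsilon^7) \tag{6}$$

for all $i$ and all $z\in U$. The implied constants do not depend on $a$, $z$ or $\varepsilon$.

Since $e\le6$, (6) implies (4) for small $\varepsilon$. A system in $\mathbb R^\nu$ is also one in any higher dimension, by ignoring the extra variables.

### A. Three constructions

The first construction uses high degree, the second uses many variables, and the third multiplies the number of wells.

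*Lemma 5.1:* For every integer $q\ge1$ there is a $q^p$-system of degree $12q$ in $\mathbb R^p$, with bounded coefficients.

*Proof:* Let $\Psi:\mathbb R^p\to\mathbb R^p$ have components $\Psi_h(x)=\prod_{l=1}^q(x_h-l)$. At each node $i\in\{1,\dots,q\}^p$, the map $\Psi$ vanishes and its Jacobian $J_i$ is invertible. For a small $\rho>0$, put $x_i(z)=i+\rho J_i^{-1}z$.

Interpolation by polynomials of degree less than $q$ in each variable is uniquely solvable on the nodes. It remains so, with bounded inverse, on nearby points. Hence there is such a polynomial map $B_a$, with coefficients $O(\rho)$, that agrees with $\Psi$ at all the points $x_i(a_i)$.

Set $\Phi_a=(\Psi-B_a)/\rho$. The map $z\mapsto\Phi_a(x_i(z))$ vanishes at $a_i$ and has Jacobian $I+O(\rho)$ on $U$. Therefore

$$\Phi_a(x_i(z))=z-a_i+O(\rho\|z-a_i\|).$$

For a sufficiently small fixed $\rho$, the polynomial $f_{a,\varepsilon}=Q(\Phi_a,\varepsilon)$ satisfies (6) by the mean value theorem. It is nonnegative, and its degree is at most $epq=12q$. ◇

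*Lemma 5.2:* For every integer $b\ge1$ there is a $b^4$-system of degree 4 in $\mathbb R^{16b}$, with coefficients $O(\varepsilon^{-7})$.

*Proof:* Take $(p,e)=(3,4)$. Arrange the variables $v$ in four groups $h=1,\dots,4$, each made of vectors $v^h_1,\dots,v^h_b\in\mathbb R^4$.

For $I=(i_1,\dots,i_4)$, let $E_I$ be the subspace where $v^1_{i_1}=\dots=v^4_{i_4}$ and all the other vectors vanish. Let $x_I(z)$ be the point of $E_I$ whose common vector is $(z,1)$.

Let $T_I$ be the symmetric four-linear form associated with the nonnegative quartic $(z,t)\mapsto Q(z-ta_I,t\varepsilon)$. Define

$$T(v)=\sum_IT_I(v^1_{i_1},\dots,v^4_{i_4}).$$

On $E_I$ only the term $I$ survives. Thus $T\ge0$ on $E=\bigcup_IE_I$, and $T(x_I(z))=Q(z-a_I,\varepsilon)$.

The quartic

$$G(v)=\sum_h\sum_{i\ne i'}\|v^h_i\|^2\|v^h_{i'}\|^2+\|v\|^2\sum_h\Big\|\sum_iv^h_i-\sum_iv^1_i\Big\|^2$$

vanishes on $E$. We claim that $\operatorname{dist}(v,E)=O(\sqrt G)$ when $\|v\|=1$. Only small values of $G$ need attention.

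Choose a longest vector in each group. All the other vectors have length at most $G^{1/4}$, so the four chosen ones differ by $O(G^{1/4})$. For small $G$, each of the four therefore has length at least $1/3$. The other vectors then have length at most $3\sqrt G$, and the four chosen ones differ by $O(\sqrt G)$. This proves the claim.

The coefficients of $T$ are bounded, so $T\ge-2C\sqrt G$ on the unit sphere for some $C$. Hence the form

$$f_{a,\varepsilon}=T+\varepsilon^7\|v\|^4+C^2\varepsilon^{-7}G$$

is nonnegative. It satisfies (6) because $G$ vanishes on $E$. ◇

*Lemma 5.3:* Suppose there is an $M$-system of degree $D$ in $\mathbb R^\nu$ with coefficients $O(\varepsilon^{-7})$. Let $d\ge4$ be even, with $D\le2d/3$. Let $\mu\ge0$ and $0\le t\le d-D$ be integers such that $\mu\ge28$ or $t<d/2$. Then there is an $M'$-system of degree $d$ in $\mathbb R^{\mu+\nu}$, with

$$M'\ge\frac M2\binom{\mu+t}{t}.$$

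*Proof:* Identify $\mathbb R^\mu$ with the hyperplane $u_0+\dots+u_\mu=t$. It contains $\binom{\mu+t}{t}$ points with nonnegative integer coordinates. Let $\mathcal N$ be the set of those whose coordinates are all less than $d/2$.

If $t<d/2$, every point qualifies. Otherwise, the proportion of points with $u_0\ge d/2$ is

$$\prod_{l=0}^{d/2-1}\frac{t-l}{\mu+t-l}\le(1+\mu/d)^{-d/2}\le(1+\mu/4)^{-2}.$$

For $\mu\ge28$, a union bound over the $\mu+1$ coordinates shows that $\mathcal N$ contains at least half of the points.

For $\alpha\in\mathcal N$, define

$$L_\alpha(u)=\prod_i\binom{u_i}{\alpha_i},\qquad g(u)=\sum_i\prod_{l=0}^{d/2-1}(u_i-l)^2 .$$

The zero set of $g$ in the hyperplane is $\mathcal N$. Each $L_\alpha$ has degree at most $t$, and $L_\alpha(\alpha')=\delta_{\alpha\alpha'}$ on $\mathcal N$.

Let $\alpha(u)$ be a point of $\mathcal N$ nearest to $u$, and put

$$\Delta(u)=\sum_\alpha|L_\alpha(u)-\delta_{\alpha,\alpha(u)}|.$$

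In a small fixed neighborhood of $\mathcal N$, we have $\Delta=O(g^{1/2})=O(g^{1/3})$. Outside it, $g$ is at least a positive multiple of $(1+\|u\|)^d$, so $\Delta=O(g^{1-D/d})$.

For each $\alpha$, take a polynomial $f_\alpha(x)$ of the given system, with its own independent choice of well positions. With $\omega=(1+\|x\|^2)^{d/2}$, we have $0\le f_\alpha\le C\varepsilon^{-7}\omega^{D/d}$. Consequently

$$\sum_\alpha L_\alpha(u)f_\alpha(x)\ge-C\varepsilon^{-7}g^{1-\kappa}\omega^\kappa,$$

where $\kappa=2/3$ near $\mathcal N$ and $\kappa=D/d$ elsewhere.

For $0\le\kappa\le2/3$ and $0<\tau\le1$, one has $g^{1-\kappa}\omega^\kappa\le\tau\omega+\tau^{-2}g$. To see this, distinguish the cases $g\le\tau^3\omega$ and $g>\tau^3\omega$. Taking $\tau=\varepsilon^{14}$ shows that

$$f=\sum_\alpha L_\alpha f_\alpha+C\varepsilon^7\omega+C\varepsilon^{-35}g$$

is nonnegative. Its degree is at most $d$. At the points $(\alpha,x_i(z))$ it equals $f_\alpha(x_i(z))+O(\varepsilon^7)$, which gives (6) for $M|\mathcal N|$ affine maps. ◇

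### B. Counting the wells

*Proposition 5.1:* There is an absolute constant $\gamma>0$ such that, whenever $(n,m)$ is not a Hilbert pair, there is an $M$-system of degree $2m$ in $\mathbb R^{n-1}$ with $M\ge\gamma N(n,m)$.

*Proof:* Write $\nu=n-1$, $d=2m$ and $N=\binom{\nu+d}{d}$.

*Case 1: $\nu\ge16d$.* Apply Lemma 5.2 with $b=\lfloor\nu/(16d)\rfloor\ge\nu/(32d)$. If $d=4$ this suffices, since $N\le\nu^4$.

If $d\ge6$, apply Lemma 5.3 with $D=4$, $t=d-4$ and $\mu=\nu-16b\ge\nu(1-1/d)$. Then

$$\binom{\mu+t}{t}\ge\Big(1-\frac1d\Big)^{d}\binom{\nu+t}{t}\ge\frac14\binom{\nu+t}{t},$$

$$\frac{N}{\binom{\nu+t}{t}}=\prod_{l=d-3}^d\Big(1+\frac\nu l\Big)\le\Big(\frac{3\nu}d\Big)^4 .$$

Hence $M\ge N/(8\cdot96^4)$.

*Case 2: $400\le\nu<16d$.* Here $d>25$. Apply Lemma 5.1 with $p=2$ and $q=\lceil d/\nu\rceil$. The degree $D=12q$ satisfies $D\le2d/3$ and $D\le204\,d/\nu$. Apply Lemma 5.3 with $t=d-D\ge d/3$ and $\mu=\nu-2$. Then

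$$\frac{\binom{\mu+d}{d}}{\binom{\mu+t}{t}}\le\Big(1+\frac Dt\Big)^{\mu}\le\exp(612),$$

$$\frac N{\binom{\mu+d}{d}}=\Big(1+\frac d{\nu-1}\Big)\Big(1+\frac d\nu\Big)\le9q^2 .$$

Hence $M\ge N\exp(-612)/18$.

*Case 3: $\nu<400$ and $d\ge24$.* Apply Lemma 5.1 with $p=2$ and $q=\lfloor d/24\rfloor$. Then apply Lemma 5.3 with $t=d/2-1$ and $\mu=\nu-2$. This gives

$$M\ge\frac{q^2(d/2)^{\nu-2}}{2(\nu-2)!},\qquad N\le(2d)^\nu .$$

Since $\nu$ is bounded, $M/N$ is bounded below.

Only finitely many pairs remain. For each of them, one of the two forms $Q$ has $p\le\nu$ and $e\le d$. The polynomials $Q(x-a,\varepsilon)$ on $\mathbb R^p$ then form a 1-system. ◇

## VI. Conservatism of parametric relaxations

Throughout this section, $\gamma$ is the constant of Proposition 5.1.

### A. The main result

We first treat a single test on an arbitrary slice.

*Proposition 6.1:* Let $X\subseteq\mathcal B_1$ be a semialgebraic set of dimension at least $n'-1$, where $(n',m)$ is not a Hilbert pair. Let $K>1$. Suppose that a $k$-parameter test contains every CQDP with $c_{min}=K$, and that all its members are nonnegative on $X$. Then $k\ge\gamma N(n',m)$.

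*Proof:* Take the $M$-system in $\mathbb R^{n'-1}$ given by Proposition 5.1. We show that $k\ge M$.

The set $\hat X=\{\tau\xi:\ \xi\in X,\ 0<\tau\le1\}$ has dimension at least $n'$. So some coordinate projection onto $\mathbb R^{n'}$ maps it onto a set containing a ball, which we may take not to be centered at the origin.

The points $(1,x_i(z))$, for $i\le M$ and $z\in U$, form a bounded set. An invertible linear map sends them all into this ball: map the first basis vector to the center, and the others to sufficiently short vectors. Hence there is a linear map $P:\mathbb R^n\to\mathbb R^{n'}$ such that $P\hat X$ contains all these points.

Select $\tau\in(0,1]$ and $\xi\in X$, semialgebraically in $z$, with $P(\tau\xi)=(1,x_i(z))$. Put

$$\ell_{i,z}(w)=\tau^{2m}w(\xi).$$

These functionals are uniformly bounded, and they are nonnegative on the test.

Homogenize $f_{a,\varepsilon}$ to degree $2m$ and compose it with $P$. The result is a nonnegative form $F$ on $\mathbb R^n$ with

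$$\ell_{i,z}(F)=f_{a,\varepsilon}(x_i(z)).$$

By (6), this value is $O(\varepsilon^7)$ at $z=a_i$. Since $\tau\ge1/\|P\|$, the minimum $F_{min}$ of $F$ on $\mathcal B_1$ is also $O(\varepsilon^7)$. Define

$$w(x)=\varepsilon^7\Big(1-\frac{\|x\|^{2m}}{K^m}\Big)+F(x)-F_{min}\|x\|^{2m}. \tag{7}$$

The minimum of $w$ on $\mathcal B_c$ is $\varepsilon^7(1-(c/K)^m)$, and it is attained along rays that do not depend on $c$. Thus $w$ is a CQDP with $c_{min}=K$, and it belongs to the test. Moreover,

$$\ell_{i,z}(w)=f_{a,\varepsilon}(x_i(z))+O(\varepsilon^7).$$

For small $\varepsilon$, therefore, $z\mapsto\ell_{i,z}(w)$ has an $(a_i,\varepsilon)$-well for every $i$.

Let $Y_i$ denote the set of Lemma 4.2 for the functionals $\ell_{i,z}$. We have shown that, for all small $\varepsilon$ and all $a\in U^M$, some $\theta\in\Theta$ satisfies

$$a_i\in Y_i(S_\theta,\varepsilon),\qquad i=1,\dots,M. \tag{8}$$

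Condition (8) is semialgebraic in $(a,\varepsilon,\theta)$. So it has a semialgebraic solution $\theta_\varepsilon(a)$, and the maps $\theta_\varepsilon$ form a tame collection.

Suppose $k<M$. By Lemma 4.3 there is $r>0$, independent of $\varepsilon$, such that some $Y_i(S_\theta,\varepsilon)$ contains a ball of radius $r$. For small $\varepsilon$ this contradicts Lemma 4.2. ◇

*Theorem 6.1:* Suppose that $(n,m)$ is not a Hilbert pair, and let $N=N(n,m)$.

a) For every relaxation with $k<\gamma N$ search parameters and every $K>1$, there is a CQDP with $c_{min}=K$ and $\hat c\le1$.

b) There is an exact relaxation with $N-1$ search parameters.

*Proof:* a) Apply Proposition 6.1 with $X=\mathcal B_1$ and $n'=n$. Some CQDP with $c_{min}=K$ lies outside $\mathcal A_1$, so (3) gives $\hat c\le1$.

b) Let $\Theta$ be the set of nonnegative forms of degree $2m$ whose coefficient vector has unit norm. It is semialgebraic, of dimension $N-1$. Take

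$$S_\theta=\{w:\ w(\cdot\,;c)=\alpha\theta\ \text{ for some }\alpha\ge0\}.$$

The union of these sets consists of all $w$ that are nonnegative on $\mathcal B_c$. ◇

The relaxation in b) is the trivial one, which searches over the form itself. By a), no relaxation with bounded conservatism uses fewer parameters by more than an absolute factor.

### B. Trade-off between sweep and search

*Theorem 6.2:* Let $0\le j\le n-1$, and consider relaxations with $j$ sweep parameters in the sense of Definition 3.3.

a) If $(n-j,m)$ is a Hilbert pair, there is an exact relaxation with no search parameters.

b) Otherwise, bounded conservatism requires at least $\gamma N(n-j,m)$ search parameters, and $N(n-j,m)-1$ suffice for exactness.

*Proof:* For a unit vector $\sigma\in\mathbb R^{j+1}$, consider the subspace of points $(y,\tau\sigma)$ with $y\in\mathbb R^{n-j-1}$ and $\tau\in\mathbb R$. These subspaces cover $\mathbb R^n$. Let $X_{c,\sigma}$ be their intersections with $\mathcal B_c$.

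The polynomial $w$ is nonnegative on $X_{c,\sigma}$ if and only if the form $w((y,\tau\sigma);c)$ in $n-j$ variables is nonnegative. For a Hilbert pair this is an SOS condition. In the other cases, use the test of Theorem 6.1 b).

For the lower bound, the slices $X_{1,\sigma}$ cover a set of dimension $n-1$. One of them must therefore have dimension at least $n-1-j$. If $k<\gamma N(n-j,m)$, Proposition 6.1 shows that its test omits a CQDP with $c_{min}=K$, for every $K>1$. That CQDP has $\hat c\le1$. ◇

*Example 6.1:* Examples 4.1 and 4.2 of [1] have $(n,m)=(3,3)$ and $(4,2)$. For both pairs, every relaxation that searches only over the radius has unbounded conservatism. One angular sweep, with an SOS test on each slice, gives an exact relaxation.

*Example 6.2:* For quartic CQDPs, Lemma 5.2 and the proof of Proposition 6.1 give an explicit bound. With $j\le n-4$ sweep parameters, bounded conservatism requires

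$$k\ge\lfloor(n-j-1)/16\rfloor^4 .$$

### C. Bilinear inequalities, multipliers and finite unions

*Corollary 6.1:* Suppose that $(n,m)$ is not a Hilbert pair, and consider forms $f$ of degree $2m$ in $n$ variables.

a) Let $\mathcal M(\theta,f,\alpha)$ be a symmetric matrix, polynomial in $\theta\in\mathbb R^k$ and affine in $(f,\alpha)$. Suppose that $\mathcal M\succeq0$ is feasible in $(\theta,\alpha)$ for every positive definite $f$, and only for nonnegative $f$. Then $k\ge\gamma N(n,m)$. The same holds if some entries of $\theta$ are required to be integers.

b) Let $\mathcal H$ be a semialgebraic set of nonzero forms of a fixed degree. Suppose that for every positive definite $f$ there is $h\in\mathcal H$ such that $hf$ is SOS. Then $\dim\mathcal H\ge\gamma N(n,m)$.

*Proof:* Substitute $f=w(\cdot\,;1)$, which is positive definite for every CQDP with $c_{min}=2$. We apply Proposition 6.1 with $X=\mathcal B_1$.

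For a), let $\Theta$ be the set of all real $\theta$ for which $\mathcal M\succeq0$ admits only nonnegative $f$. This set is semialgebraic, and it contains every allowed value of $\theta$.

For b), let $\Theta$ be the set of nonnegative members of $\mathcal H$. Only these can serve a positive definite $f$. For such $h$, the LMI condition that $hf$ be SOS implies $f\ge0$. ◇

Part b) strengthens the theorem of [9], which excludes finite sets $\mathcal H$.

The last result concerns gridding and branching, and assumes no regularity of the family. Let $\mathcal L(\delta,s)$ be the least number of LMI sets of size $s$ with the following two properties:

- each consists of polynomials that are nonnegative on $\mathcal B_1$;
- their union contains every $w\in\mathcal W$ with $\min_{\mathcal B_1}w\ge\delta\max_{\mathcal B_1}w>0$.

*Theorem 6.3:* Suppose that $(n,m)$ is not a Hilbert pair. Let $N=N(n,m)$ and fix $s\ge2N+1$. There are $C_1,C_2>0$, depending on $n$, $m$ and $s$, such that for all small $\delta$,

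$$C_1\,\delta^{-\gamma N/42}\le\mathcal L(\delta,s)\le C_2\,\delta^{-N}.$$

*Proof:* Cover the forms with $\delta\le f\le1$ on $\mathcal B_1$ by $O(\delta^{-N})$ boxes in coefficient space. Take each box to meet this set, with side a small multiple of $\delta$, so that it contains only nonnegative forms. The condition that $w(\cdot\,;1)$ lie in the cone over a box defines an LMI set of size $2N+1$. This proves the upper bound.

For the lower bound, use the notation of Proposition 6.1 with $X=\mathcal B_1$ and $n'=n$. On $\mathcal B_1$, the polynomial $F+\varepsilon^7\|x\|^{2m}$ is at least $\varepsilon^7$ and is $O(\varepsilon^{-35})$. It must therefore be covered when $\varepsilon=C\delta^{1/42}$, for a large enough constant $C$. It also has all $M$ wells. Hence the products $\prod_iY_i(S,\varepsilon)$ cover $U^M$ as $S$ ranges over the family.

We claim that each $Y_i(S,\varepsilon)$ has volume $O(\varepsilon)$. For each coordinate direction in turn, keep only the points from which the segment of length $2C_s\varepsilon$ in that direction lies in the current set. The sets that arise are tame, so they meet each line in a bounded number of intervals. Each step therefore removes volume $O(\varepsilon)$.

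After $p$ steps nothing remains, since a remaining point would be the corner of a cube containing a ball excluded by Lemma 4.2. This proves the claim.

Each product thus has volume $O(\varepsilon^M)$. The number of sets is at least a positive multiple of $\varepsilon^{-M}$, and $M\ge\gamma N$. ◇

## VII. Conclusions

For Hilbert pairs, the H-relaxation solves the CQDP exactly with a search over the radius alone. For every other pair, a relaxation that is affine in the polynomial and semialgebraic in its parameters needs $\Theta(N)$ search parameters to guarantee any finite level of conservatism. The bilinearity introduced by Positivstellensatz multipliers therefore cannot be confined to a few scalars, however large the LMI is made.

The constant $\gamma$ obtained here is very small, and the exact number of parameters is not determined, even for ternary sextics. The bounds concern the whole family of CQDPs of given dimension and degree. It remains to be seen which structured families arising in stability analysis and design admit exact tests with few parameters.

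## References

[1] A. Garulli, A. Masi, and A. Vicino, "Convex relaxations for quadratic distance problems," in *Proc. 47th IEEE Conference on Decision and Control*, Cancun, 2008.

[2] G. Chesi, A. Garulli, A. Tesi, and A. Vicino, "Solving quadratic distance problems: an LMI-based approach," *IEEE Trans. on Automatic Control*, vol. 48, no. 2, pp. 200–212, 2003.

[3] P. A. Parrilo, *Structured Semidefinite Programs and Semialgebraic Geometry Methods in Robustness and Optimization*. PhD thesis, California Institute of Technology, 2000.

[4] D. Hilbert, "Über die Darstellung definiter Formen als Summe von Formenquadraten," *Math. Ann.*, vol. 32, pp. 342–350, 1888.

[5] H. D. Tuan and P. Apkarian, "Low nonconvexity-rank bilinear matrix inequalities: algorithms and applications in robust controller and structure designs," *IEEE Trans. on Automatic Control*, vol. 45, no. 11, 2000.

[6] C. Scheiderer, "Spectrahedral shadows," *SIAM J. Appl. Algebra Geom.*, vol. 2, no. 1, pp. 26–44, 2018.

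[7] H. Fawzi, "The set of separable states has no finite semidefinite representation except in dimension $3\times2$," *Comm. Math. Phys.*, vol. 386, 2021.

[8] M. Bodirsky, M. Kummer, and A. Thom, "Spectrahedral shadows and completely positive maps on real closed fields," arXiv:2206.06312, 2022.

[9] B. Reznick, "On the absence of uniform denominators in Hilbert's 17th problem," *Proc. Amer. Math. Soc.*, vol. 133, pp. 2829–2834, 2005.

[10] A. Cevallos, S. Weltge, and R. Zenklusen, "Lifting linear extension complexity bounds to the mixed-integer setting," in *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 2018.

[11] A. A. Ahmadi, S. Dash, Y. Hua, and B. Stellato, "Disjunctive sum of squares," arXiv:2605.28674, 2026.

[12] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[13] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Mathematics, vol. 1834. Springer, 2004.

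[14] T. S. Motzkin, "The arithmetic-geometric inequality," in *Inequalities* (O. Shisha, ed.), pp. 205–224, New York: Academic Press, 1967.

[15] M. D. Choi and T. Y. Lam, "Extremal positive semidefinite forms," *Math. Ann.*, vol. 231, pp. 1–18, 1977.
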